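# On Exact SOS and Polya's Representations of Nonsingular Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of turning a real sum of squares (SOS) decomposition of a rational form into a rational one. We first prove that every positive definite rational form of degree $d=2k$ in $n$ variables which is SOS over $\mathbb R$ is SOS over $\mathbb Q$ if and only if $n\le 2$, $d=2$ or $(n,d)=(3,4)$. These are Hilbert's three cases. In all other cases we construct nonsingular counterexamples. For ternary sextics, this disproves a conjecture of Capco and Scheiderer.

Next, we show that a nonsingular rational form which is SOS over $\mathbb R$ becomes SOS over $\mathbb Q$ after multiplication by $(X_1^2+\dots+X_n^2)^D$, with $D=\lfloor (n-2)(k-1)/2\rfloor$. The certificate can be computed in time polynomial in $d^n$ and in the bit size of the coefficients, whatever the distance to the boundary of the SOS cone. Outside Hilbert's cases, the worst-case exponent has order exactly $nd$, and our value of $D$ is optimal up to a factor $1+O(1/n)$.

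## 1. Introduction

Fix $n\ge2$ variables $X=(X_1,\dots,X_n)$ and a form $f\in\mathbb Q[X]$ of degree $d=2k$. Writing $f$ as a sum of squares (SOS) proves that it is non-negative, and such a decomposition can be sought by semidefinite programming [13]. This search takes place over the reals. A certificate meant to be checked in exact arithmetic should have rational coefficients.

When $f$ is interior to the SOS cone, a rational decomposition exists [10]. It can be computed by the rounding and projection method of Peyrl and Parrilo [18], or by the perturbation method of Magron and Safey El Din [15]. For integer coefficients of bit size $\tau$, the output size announced in [15] is $\tau d^{O(n)}$. This estimate was later corrected to $\tau d^{d^{O(n)}}$ [16]. Gärtner, Magron and Vallentin [5] obtain polynomial time when a lower bound on the smallest eigenvalue of a Gram matrix is part of the input. Rational certificates of a different shape, modulo the gradient ideal, are studied in [17].

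On the boundary of the cone, rational decompositions may not exist. Answering a question of Sturmfels, Scheiderer [20] constructed rational forms which are SOS over $\mathbb R$ but not over $\mathbb Q$, and studied the denominators that they require. His forms have real zeros, and he asked for positive definite or nonsingular examples. Laplagne [12] found a nonsingular quartic in eight variables. For ternary sextics and quaternary quartics, Capco and Scheiderer [3] confined the positive definite examples to a thin subset of the boundary. They conjectured that there is none among ternary sextics.

One may also allow a denominator. Put $G_n:=X_1^2+\dots+X_n^2$. If $f$ is positive definite, then $fG_n^D$ is SOS for large $D$ [19]. Following [15], we call such a decomposition a *Polya's representation*. The bound on $D$ obtained in [15] for a rational one is $2^{\tau d^{O(n)}}$.

Two questions remain. For which $(n,d)$ is positive definiteness enough to pass from a real decomposition to a rational one? When it is not, how large a denominator and how many bits are needed?

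*Main contributions.* In Section 3, we answer the first question for all $(n,d)$. Positive definiteness is enough exactly in the three cases of Hilbert's theorem [9], and there is a nonsingular counterexample in every other case (Theorem 3.5). In particular, the conjecture of [3] is false. Our sextic is the discriminant of a product of three Galois conjugate $2\times2$ matrices, a noncommutative variant of the norm forms of [20].

In Section 4, we prove that if $f\in\mathbb Z[X]$ is nonsingular and SOS over $\mathbb R$, then
$$f\,G_n^{\lfloor (n-2)(k-1)/2\rfloor}$$
has a rational weighted SOS decomposition of bit size $\tau d^{O(n)}$, computable in boolean time $\tau^{O(1)}d^{O(n)}$ (Theorem 4.4). Thus, for nonsingular forms, the size announced in [15] is attained with this denominator, even on the boundary of the cone. We also show that a real Polya's representation of a nonsingular rational form can be replaced by a rational one at an additive cost $O(nd)$ in the degree.

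In Section 5, we prove that an exponent of order $nd$ is necessary, and that the one above is asymptotically exact as $n\to\infty$ (Theorem 5.3). Linear growth in $d$ is necessary even for arbitrary denominators, already in three variables.

## 2. Preliminaries

We write $\mathbb R[X]_j$ for the space of forms of degree $j$. Let $\Sigma$ (resp. $\Sigma_{\mathbb Q}$) be the set of sums of squares of real (resp. rational) polynomials. Allowing positive rational weights does not change $\Sigma_{\mathbb Q}$. A *Gram matrix* of a form $F$ of degree $2N$ is a symmetric matrix $Z$ with $F=v^TZv$, where $v$ lists the monomials of degree $N$. A real space of forms is *rational* if it has a basis in $\mathbb Q[X]$.

Common zeros are taken in $\mathbb P^{n-1}(\mathbb C)$. A form is *nonsingular* if its partial derivatives have no common zero. A nonsingular non-negative form is positive definite.

A *system* is a tuple $p=(p_1,\dots,p_n)$ of real forms of positive degrees $k_1,\dots,k_n$ without common zeros. We denote its ideal by $I(p)$. We use the following classical facts [4], [8, III.10].

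* **Complete intersections.** The forms of a system are algebraically independent and form a regular sequence in any order. The Hilbert series of $\mathbb R[X]/I(p)$ is $\prod_i(1+T+\dots+T^{k_i-1})$. Any homogeneous lift of a basis of this quotient is a basis of $\mathbb R[X]$ over $\mathbb R[p]$. The same holds over $\mathbb Q$ for rational systems. If $p_1,\dots,p_{n-1}$ meet in $k_1\cdots k_{n-1}$ distinct points, they generate the ideal of these points.
* **Bertini.** A general member of a linear system is nonsingular outside the base locus. In particular, $\sum a_ip_i^2$ is nonsingular for general $(a_i)$ when the $p_i$ have the same degree and no common zero.
* **Kleiman.** If $f$ is nonsingular and $\varphi$ is a system of forms of equal degree, then $f(g\varphi)$ is nonsingular for general $g\in GL_n$.

Our obstructions come from linear functionals of the kind introduced by Blekherman [1, 2].

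**Definition.** A system $p$ is *$N$-rigid* if there is a linear map $\ell:\mathbb R[X]_{2N}\to\mathbb R$ which vanishes on $I(p)_{2N}$ and satisfies $\ell(s^2)>0$ for all $s\in\mathbb R[X]_N\setminus I(p)_N$.

A *seed* is a nonsingular form $f=\sum_{i=1}^n a_ip_i^2\in\mathbb Q[X]$, where the $a_i$ are positive reals and $p$ is a $k$-rigid system of forms of degree $k$ whose span is not rational.

**Lemma 2.1.**

(i) *If $p$ is $N$-rigid and $\sum s_j^2\in I(p)_{2N}$, then every $s_j$ lies in $I(p)_N$.*

(ii) *For fixed degrees, being an $N$-rigid system is an open condition on $p$.*

(iii) *A seed lies in $\Sigma\setminus\Sigma_{\mathbb Q}$.*

*Proof.* For (i), apply $\ell$. For (ii), having no common zero is an open condition. The spaces $I(p)_N$ and $I(p)_{2N}$ then have constant dimension, so they vary continuously. Hence $\ell$ can be moved continuously within the annihilator of $I(p)_{2N}$, and $s\mapsto\ell(s^2)$ stays positive definite on a fixed complement of $I(p)_N$.

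For (iii), let $f=\sum s_j^2$. By (i), the $s_j$ are linear combinations of the $p_i$. As the $p_i$ are algebraically independent and $\sum a_iY_i^2$ has rank $n$, the $s_j$ have the same span as the $p_i$. So they are not all rational. ∎

**Lemma 2.2.** *Let $(p_1,\dots,p_{n-1},g)$ be a system with $\deg g=\kappa$. Assume that $p_1,\dots,p_{n-1}$ meet transversally and only in real points, represented by $\Gamma\subset\mathbb R^n$. Let $(\omega_z)_{z\in\Gamma}$ be nonzero reals such that $\sum_z\omega_zs(z)=0$ for all $s\in\mathbb R[X]_{2N-\kappa}$. If*
$$\#\{z\in\Gamma:\omega_z/g(z)<0\}=\dim \mathbb R[X]_{N-\kappa}|_\Gamma,$$
*then the system is $N$-rigid, with $\ell(s)=\sum_z\omega_zs(z)/g(z)$.*

*Proof.* The functional $\ell$ vanishes on the ideal. Endow $\mathbb R^\Gamma$ with the nondegenerate quadratic form of weights $\omega_z/g(z)$. The spaces $V:=\mathbb R[X]_N|_\Gamma$ and $W:=g\,\mathbb R[X]_{N-\kappa}|_\Gamma$ satisfy $W\subseteq V\subseteq W^\perp$. So $W$ is totally isotropic, and its dimension equals the negative index. Therefore $W^\perp/W$ is positive definite. Finally, $s|_\Gamma\in W$ if and only if $s$ lies in the ideal. ∎

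We apply this to a grid. The configuration is the one used by Khovanskii for vector fields of extremal index [11]. For $k=2$ it is related to Grigoriev's knapsack bound [6]. Let
$$\Gamma:=\{0,\dots,k-1\}^{n-1}\times\{1\},\qquad |z|:=z_1+\dots+z_{n-1},\qquad M:=(n-1)(k-1),$$
and set, for $i<n$ and $j\in\mathbb Z$,
$$\pi_i:=\prod_{l=0}^{k-1}(X_i-lX_n),\qquad \lambda_j:=X_1+\dots+X_{n-1}-(j+\tfrac12)X_n,\qquad \omega_z:=\prod_{i<n}(-1)^{z_i}\binom{k-1}{z_i}.$$
A monomial of degree less than $M$ has degree less than $k-1$ in some $X_i$ with $i<n$. Taking finite differences gives
$$\sum_{z\in\Gamma}\omega_zs(z)=0\quad\text{whenever }\deg s<M.\tag{1}$$

**Lemma 2.3.** *Let $N,\kappa$ be integers with $1\le\kappa\le M+1$ and $2N=M+\kappa-1$. Put $a:=N-\kappa+1$ and $g:=\lambda_a\lambda_{a+1}\cdots\lambda_{a+\kappa-1}$. Then $(\pi_1,\dots,\pi_{n-1},g)$ is $N$-rigid, with a functional defined over $\mathbb Q$.*

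*Proof.* The sign of $\omega_z/g(z)$ depends only on $|z|$. It is constant for $a\le|z|\le a+\kappa$ and alternates outside this range. Replace $\omega$ by $-\omega$ if needed to make the constant sign positive. The negative levels are then $a-1,a-3,\dots$ and $a+\kappa+1,a+\kappa+3,\dots$

Since $2a+\kappa=M+1$, the symmetry $z_i\mapsto k-1-z_i$ sends the second list to $a-2,a-4,\dots$ Hence there are $\#\{z:|z|\le N-\kappa\}$ negative weights. This is also the number of monomials in $X_1,\dots,X_{n-1}$ of degree at most $N-\kappa$ with all exponents below $k$. These monomials form a basis of $\mathbb R[X]_{N-\kappa}|_\Gamma$. As $2N-\kappa=M-1$, the claim follows from (1) and Lemma 2.2. ∎

## 3. Exact SOS representations

We now construct nonsingular rational forms in $\Sigma\setminus\Sigma_{\mathbb Q}$. Each construction starts from an explicit rigid system and perturbs it, so that the system is irrational while a sum of squares built from it is rational.

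### 3.1 Ternary sextics

For a $2\times2$ matrix $S$, let
$$\Delta(S):=(\operatorname{Tr}S)^2-4\det S=(S_{11}-S_{22})^2+4S_{12}S_{21}.$$
Let $A,B$ be $2\times 2$ matrices of complex linear forms in three real variables, with $B$ Hermitian. Then $S=ABA^*$ is Hermitian, and $\Delta(S)$ is the sum of the squares of the three real cubics
$$p(A,B):=(S_{11}-S_{22},\ 2\operatorname{Re}S_{21},\ 2\operatorname{Im}S_{21}).$$

**Proposition 3.1.** *There is a seed with $(n,d)=(3,6)$.*

*Proof. Step 1: a rigid system.* Put $u=X_1+iX_2$, $v=X_1-iX_2$, $z=X_3$ and
$$A_0=\begin{pmatrix}-5v&4u\\u&z\end{pmatrix},\qquad B_0=\begin{pmatrix}z&v\\u&z\end{pmatrix}.$$
For $S=A_0B_0A_0^*$, one finds $S_{21}=2P$ and $S_{11}-S_{22}=Q$, where
$$P=2uv^2+2vz^2-5u^2z,\qquad Q=38uvz-20(u^3+v^3)-z^3.$$
The conjugate $\bar P$ is obtained by exchanging $u$ and $v$.

We check that $P,\bar P,Q$ have no common zero. If $z=0$, then $P=0$ gives $uv=0$, so $Q\neq0$. If $z=1$, then $uP-v\bar P=-5(u^3-v^3)$. Using the symmetries $(u,v)\mapsto(\zeta u,\zeta^{-1}v)$ with $\zeta^3=1$, we may assume $u=v$. Then $P=0$ gives $u\in\{0,\frac12,2\}$, where $Q$ equals $-1,\frac72,-169$.

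Define $\ell$ on sextics as follows. It is symmetric in $u,v$, it vanishes on $u^av^bz^c$ unless $a\equiv b \pmod 3$, and it takes these values:

| $z^6$ | $uvz^4$ | $u^2v^2z^2$ | $u^3v^3$ | $u^3z^3$ | $u^4vz$ | $u^6$ |
|---|---|---|---|---|---|---|
| 77200 | 4600 | 1500 | 1775 | 2440 | 1310 | 592 |

It is real on real forms. By symmetry, its vanishing on the ideal reduces to six identities:
$$\begin{aligned}
\ell(Pu^2v)&=3550+3000-6550=0,&\ell(Qz^3)&=174800-97600-77200=0,\\
\ell(Puz^2)&=3000+9200-12200=0,&\ell(Quvz)&=57000-52400-4600=0,\\
\ell(Pv^2z)&=2620+4880-7500=0,&\ell(Qu^3)&=49780-47340-2440=0.
\end{aligned}$$
The cubics $\{uz^2,v^2z\}$, $\{vz^2,u^2z\}$, $\{uvz,u^3+v^3\}$, $\{u^3-v^3\}$ span a complement of $\langle P,\bar P,Q\rangle$. On this complement, the Hermitian form $\ell(s\bar t)$ is block diagonal, with blocks
$$\begin{pmatrix}4600&2440\\2440&1500\end{pmatrix}\ \text{(twice)},\qquad\begin{pmatrix}1500&2620\\2620&4734\end{pmatrix},\qquad(2366).$$
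All are positive definite, so $p(A_0,B_0)$ is $3$-rigid.

*Step 2: general triples.* For a matrix $S$ of forms, let $U(S)$ be the complex span of $S_{11}-S_{22}$, $S_{12}$, $S_{21}$. We claim that a general triple $(A,B,C)$ of matrices of complex linear forms satisfies
$$\Delta(ABC)\ \text{is nonsingular},\qquad \dim\bigl(U(ABC)+U(CAB)\bigr)\ge4.\tag{2}$$
The second condition is Zariski open, and it holds for
$$A=X_3I,\qquad B=\begin{pmatrix}0&X_3\\X_1&0\end{pmatrix},\qquad C=\begin{pmatrix}X_1&0\\0&X_2\end{pmatrix}.$$

For the first, view $\Delta(ABC)$ as a form in the twelve entries of three constant matrices. Where two of the matrices are invertible, the product map is a submersion. There, the gradient vanishes only if $ABC$ is scalar, which is a condition of codimension $3$. The triples with two singular matrices form three irreducible varieties of codimension $2$. On each of them, $\Delta(ABC)=(\operatorname{Tr}ABC)^2$ is not identically zero. So the singular locus has codimension at least $3$ in $\mathbb P^{11}$. A general plane avoids it, and Bertini's theorem proves the claim.

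*Step 3: descent to $\mathbb Q$.* Let $\theta=\sqrt[3]2$ and $\zeta=e^{2\pi i/3}$. Let $\sigma$ be the automorphism of $\mathbb Q(\theta,\zeta)$ which fixes $\zeta$ and sends $\theta$ to $\zeta\theta$. Given Hermitian matrices $H_0,H_1,H_2$ of linear forms over $\mathbb Q(\zeta)$, set
$$B=H_0+\theta H_1+\theta^2H_2,\qquad A=\sigma B,\qquad C=\sigma^2B=A^*.$$
The form $f=\Delta(ABC)$ is real, and $\sigma f=\Delta(CAB)=f$. Hence $f\in\mathbb Q[X]$.

The map $(H_0,H_1,H_2)\mapsto(A,B,C)$ is given by an invertible Vandermonde matrix. It identifies the real space of all Hermitian triples with the space of triples $(A,B,A^*)$ with $B$ Hermitian. Hermitian triples over $\mathbb Q(\zeta)$ are dense among Hermitian triples, and those lying in a nonempty open set are Zariski dense among complex triples. So we can choose $(A,B)$ arbitrarily close to $(A_0,B_0)$ with (2) satisfied. By Lemma 2.1(ii), $p(A,B)$ is then $3$-rigid.

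The complex span of $p(A,B)$ is the three-dimensional space $U(ABC)$. If it had a rational basis, applying $\sigma$ would give $U(CAB)\subseteq U(ABC)$. This contradicts (2), so $f$ is a seed. ∎

### 3.2 Quaternary quartics and ternary octics

The next lemma produces a seed from a second diagonal representation, which may be indefinite.

**Lemma 3.2.** *Let $p$ be a $k$-rigid system of rational forms of degree $k$. Assume that*
$$f_0=\sum_{i=1}^na_ip_i^2=\sum_{i=1}^nb_iq_i^2$$
*is nonsingular, where $a_i>0$ and $b_i\ne0$ are rational and the $q_i$ are rational forms of degree $k$, not all in the span of $p$. Then there is a seed of degree $2k$ in $n$ variables.*

*Proof.* Put $c_i=a_i/b_i$. Let $\mu$ be the minimal polynomial of a primitive element of $\mathbb Q(\sqrt{c_1},\dots,\sqrt{c_n})$. By Hilbert's irreducibility theorem, $m=\mu(j)$ is positive and is not a square for some integer $j$. This number is a norm from every field $\mathbb Q(\sqrt{c_i})$. So each conic $\alpha^2-c_i\beta^2=m$ has a rational point, which is automatic when $c_i$ is a square. Its rational points are then dense in its real points.

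Choose a rational point $(\alpha_i,\beta_i)$ on the $i$-th conic, close to $(\sqrt m,0)$. Then $\beta_i\neq0$, so $t_i:=\beta_i/(\alpha_i+\sqrt m)$ is small and irrational. One has
$$a_i(\alpha_i+\sqrt m)(p_i+t_iq_i)^2=a_i(\alpha_i+\sqrt m)p_i^2+2a_i\beta_ip_iq_i+b_i(\alpha_i-\sqrt m)q_i^2.$$
Let $f$ be the sum over $i$. The terms in $\sqrt m$ cancel, so $f\in\mathbb Q[X]$. It is close to $2\sqrt m f_0$, hence nonsingular. The system $(p_i+t_iq_i)_i$ is $k$-rigid by Lemma 2.1(ii).

If its span were rational, it would contain the conjugate of each $p_i+t_iq_i$, and hence each $q_i$. This fails for small $t_i$, since some $q_i$ is outside the span of $p$. ∎

**Proposition 3.3.** *There are seeds with $(n,d)=(4,4)$ and $(n,d)=(3,8)$.*

*Proof. Step 1: rigid quadrics.* Take
$$p_1=x^2-y^2+z^2-w^2,\qquad p_2=xz,\qquad p_3=yw,\qquad p_4=4(z+w)^2-y^2-w^2.$$
The first three quadrics meet in the four pairs of points
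$$(1,\pm1,0,0),\quad(1,0,0,\pm1),\quad(0,1,\pm1,0),\quad(0,0,1,\pm1).$$
The weights $\omega=-1,1,1,-1$ on these pairs annihilate all quadrics. The values of $p_4$ are $-1,3,3$ on the first three pairs, and $15,-1$ on the last one. So exactly one ratio $\omega/p_4$ is negative. By Lemma 2.2, $p$ is $2$-rigid. Let $\ell$ be its functional.

*Step 2: a second representation.* Put $K=a_2z^2+a_3w^2$ and
$$H_\eta=4(z+w)^2K-a_2z^4-a_3w^4-\eta K^2.$$
Substituting $y^2=4(z+w)^2-w^2-p_4$ and $x^2=p_1-p_4+4(z+w)^2-z^2$ gives
$$a_2p_2^2+a_3p_3^2=a_2z^2p_1-Kp_4+H_0.$$
With $q_1=p_1+a_2z^2/(2a_1)$, $\gamma=a_2^2/(4a_1)$ and $\eta=1/(4a_4)$, we obtain
$$\sum_{i\le4}a_ip_i^2=a_1q_1^2+a_4\Bigl(p_4-\frac K{2a_4}\Bigr)^2+H_\eta-\gamma z^4,\tag{3}$$
$$\sum_{i\le3}a_ip_i^2\equiv a_1q_1^2+H_0-\gamma z^4\pmod{p_4}.\tag{4}$$

Introduce a parameter $v$. Matching the coefficients of $w^4$ and $zw^3$, write
$$H_\eta=c\,(w^2+uzw+vz^2)^2+z^2(e_2w^2+e_1zw+e_0z^2).$$
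Here $c,u,e_0,e_1,e_2$ are rational functions of $(a_2,a_3,\eta,v)$. If $\gamma=e_0-e_1^2/(4e_2)$, then
$$H_\eta-\gamma z^4=c\,q_2^2+e_2\,q_3^2,\qquad q_2=w^2+uzw+vz^2,\qquad q_3=zw+\frac{e_1}{2e_2}z^2.$$
At $(a_2,a_3,\eta)=(1,1,0)$, one has $H_0=3z^4+8z^3w+8z^2w^2+8zw^3+3w^4$, and
$$c=3,\qquad e_2=\tfrac83-6v,\qquad\gamma=3-3v^2+\frac{24(1-v)^2}{9v-4}.$$
So $\gamma$ is not constant in $v$. At $v=\frac12$, we get $e_2\ne0$ and $\gamma=\frac{57}4>0$.

Let $(a_2,a_3,\eta,v)$ range over rational points near $(1,1,0,\frac12)$, and put $a_1=a_2^2/(4\gamma)$. For $\eta>0$, this gives a Zariski dense set of positive weights $(a_1,\dots,a_4)$ for which (3) is a combination of four squares with nonzero coefficients. For $\eta=0$, it gives a Zariski dense set of positive weights $(a_1,a_2,a_3)$ for which (4) is such a combination of three squares.

No nonzero element of the span of $p$ is free of $x$ and $y$, so $q_2$ is not in this span. Bertini's theorem and Lemma 3.2, applied to (3), give the quartic seed.

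*Step 3: passing to three variables.* The substitution
$$y=s^2-t^2,\qquad w=2st,\qquad 2(z+w)=s^2+t^2$$
identifies $\mathbb R[x,y,z,w]/(p_4)$ with the part of even degree of $\mathbb R[s,t,x]$, where $\deg x=2$. Substitute further $x=r^2-\xi(s^2+t^2)$, with $\xi\in\mathbb Q$. Then $p_1,p_2,p_3$ become a system $\tilde p$ of quartics in $s,t,r$.

Extend $\ell$ by zero on the octics which are odd in $r$. It then vanishes on $I(\tilde p)_8$. Every quartic has the form $h=h_0+rh_1$, with $h_0,h_1\in\mathbb R[s,t,x]$ of degrees $4$ and $3$, and
$$\ell(h^2)=\ell(h_0^2)+\ell(xh_1^2)+\xi\,\ell\bigl((sh_1)^2+(th_1)^2\bigr).$$
The three quadratic forms on the right do not depend on $\xi$. The last one is positive definite in $h_1$. Otherwise $sh_1$ and $th_1$ would be two independent elements of the span of $\tilde p$ with a common factor, and $\tilde p$ would have a common zero.

Hence $\tilde p$ is $4$-rigid for large $\xi$. The image of $q_2$ is not in its span. Bertini's theorem and Lemma 3.2, applied to (4), give the octic seed. ∎

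### 3.3 Ternary forms of degree at least ten

Here the irrationality comes from a conic whose Galois conjugate has no real points.

**Proposition 3.4.** *For every $k\ge5$, there is a nonsingular rational ternary form of degree $2k$ in $\Sigma\setminus\Sigma_{\mathbb Q}$.*

*Proof.* Lemma 2.3 with $n=\kappa=3$ gives a $k$-rigid rational system $(\pi_1,\pi_2,\lambda L_0)$, where $\lambda$ is linear and $L_0$ is a product of two independent linear forms. Denote conjugation in $\mathbb Q(\sqrt2)$ by a prime.

Choose a quadratic form $L$ over $\mathbb Q(\sqrt2)$ with $L$ close to $L_0$ and $L'$ close to $G_3$. Then $L$ and $L'$ are coprime, and $(\pi_1,\pi_2,g)$ is $k$-rigid for $g:=\lambda L$. Also $\sigma_0:=L'^2G_3^{k-5}$ has a positive definite Gram matrix, since it is close to $G_3^{k-3}$.

*Construction.* Let $J\subset\mathbb Q[X]$ be the ideal generated by the coprime quartics $L^2+L'^2$ and $\sqrt2(L^2-L'^2)$. The Hilbert function of $\mathbb Q[X]/J$ is $1,3,6,10,13,15,16,16,\dots$ As $k-2\ge3$ and $2\cdot10>16$, there are rational forms $s_1,s_2$ of degree $k-2$, not both in $J$, with $\pi_1s_1+\pi_2s_2\in J$. Thus
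$$\pi_1s_1+\pi_2s_2=cL^2+c'L'^2$$
for a form $c$ over $\mathbb Q(\sqrt2)$ of degree $2k-6$. For positive rationals $t,\varepsilon$, define
$$p_i:=\pi_i+\varepsilon\sqrt2\,\lambda^2s_i,\qquad f:=p_1^2+p_2^2+g^2\,(t\sigma_0-4\sqrt2\,\varepsilon c).$$
Expanding shows that $f$ is rational:
$$f=\pi_1^2+\pi_2^2+t\lambda^2(LL')^2G_3^{k-5}+2\varepsilon^2\lambda^4(s_1^2+s_2^2)+2\sqrt2\,\varepsilon\lambda^2(c'L'^2-cL^2).$$

*Nonsingularity.* The curves $\pi_1\pm i\pi_2=0$ are nonsingular. Indeed, the critical values of $T(T-1)\cdots(T-k+1)$ are real and nonzero, and $X_1^k\pm iX_2^k$ has distinct roots. So $\pi_1^2+\pi_2^2$ is singular only on the grid, where $g^2\sigma_0\neq0$. It has no common factor with $g^2\sigma_0$, whose factors have degree at most $2$.

Hence the pencil $\pi_1^2+\pi_2^2+tg^2\sigma_0$ has finitely many base points, and its general member is nonsingular at each of them. By Bertini's theorem, we can fix $t$ so that this member is nonsingular everywhere. For small $\varepsilon$, the form $f$ is then nonsingular and lies in $\Sigma$, and $(p_1,p_2,g)$ is $k$-rigid.

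*Irrationality.* Suppose that $f=\sum h_j^2$ with $h_j\in\mathbb Q[X]$. By Lemma 2.1(i), $h_j=\alpha_jp_1+\beta_jp_2+gr_j$ with $\alpha_j,\beta_j\in\mathbb R$. Modulo $\lambda$, the forms $p_1,p_2$ become coprime rational binary forms, which are algebraically independent. It follows that the vectors $(\alpha_j)$ and $(\beta_j)$ are rational and orthonormal. So the forms
$$H_1:=\sum_j\alpha_jh_j=p_1+g\rho_1,\qquad H_2:=\sum_j\beta_jh_j=p_2+g\rho_2$$
are rational, where $\rho_1=\sum\alpha_jr_j$ and $\rho_2=\sum\beta_jr_j$.

Reducing $f=\sum h_j^2$ modulo $g^2$ gives $p_1\rho_1+p_2\rho_2\in(g)$. As $(g,p_1,p_2)$ is a regular sequence and $\deg\rho_i<k$, the form $g$ divides both $\rho_i$. Hence $\lambda^2L^2$ divides $p_i-H_i$. Subtracting the conjugate yields $2\sqrt2\,\varepsilon\lambda^2s_i\in\lambda^2(L^2,L'^2)$. So $s_1,s_2\in J$, a contradiction. ∎

### 3.4 The classification

**Theorem 3.5.** *For $n\ge2$ and even $d\ge2$, the following statements about forms of degree $d$ in $\mathbb Q[X_1,\dots,X_n]$ are equivalent.*

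(i) *Every positive definite form in $\Sigma$ lies in $\Sigma_{\mathbb Q}$.*

(ii) *Every nonsingular form in $\Sigma$ lies in $\Sigma_{\mathbb Q}$.*

(iii) *$n=2$, or $d=2$, or $(n,d)=(3,4)$.*

*Proof.* Under (iii), all non-negative forms are SOS [9]. So a positive definite form is interior to $\Sigma$. It has a positive definite Gram matrix, and hence a rational one. This proves (i), which implies (ii).

If (iii) fails, Propositions 3.1, 3.3 and 3.4 give a counterexample $F$ to (ii) of degree $d$ in $n_0\le n$ variables. Here $n_0=3$ if $d\ge6$, and $n_0=4$ if $d=4$. The form $F+\sum_{i>n_0}X_i^d$ is nonsingular and lies in $\Sigma$. Setting the new variables to zero shows that it is not in $\Sigma_{\mathbb Q}$. ∎

## 4. Exact Polya's representations

If $f=\sum p_j^2$, then the ideal of the unknown real forms $p_j$ contains the partial derivatives of $f$. These are known, and have integer coefficients when $f$ does. We use this to bound from below the smallest eigenvalue of a Gram matrix of $fG_n^D$. The qualitative use of Macaulay's degree bound in this setting goes back to [1, 2].

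Let $\|h\|$ be the sum of the absolute values of the coefficients of $h$. Put $t_N:=\sum_{|\beta|=N}X^{2\beta}$. For forms, write $h\succeq h'$ when $h-h'\in\Sigma$. Then $G_n^N\succeq t_N$, and $\|c\|^2t_N\succeq c^2$ for all $c\in\mathbb R[X]_N$.

**Lemma 4.1.** *Let $F=\sum_jp_j^2$ with $p_j\in\mathbb R[X]_K$. Let $N\ge K$ and $G_n^N=\sum_jc_jp_j$ with $c_j\in\mathbb R[X]_{2N-K}$. Then $FG_n^{N-K}\succeq\varepsilon t_N$, where $1/\varepsilon=\sum_j\|c_j\|^2$.*

*Proof.* Group the terms of $c_j$ to write $c_j=\sum_{|\alpha|=N-K}X^\alpha c_{j\alpha}$, with $\deg c_{j\alpha}=N$ and $\sum_\alpha\|c_{j\alpha}\|=\|c_j\|$. Then
$$0\preceq\sum_{j,\alpha}(X^\alpha p_j-\varepsilon c_{j\alpha})^2=Ft_{N-K}-2\varepsilon G_n^N+\varepsilon^2\sum_{j,\alpha}c_{j\alpha}^2\preceq FG_n^{N-K}-2\varepsilon t_N+\varepsilon t_N.\qquad∎$$

The next lemma is the Macaulay–Lazard bound [14], with norms tracked through the standard Koszul complex argument.

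**Lemma 4.2.** *Let $p_1,\dots,p_r\in\mathbb R[X]_k$. Assume that $X_i^e=\sum_jb_{ij}p_j$ for all $i$, with forms $b_{ij}$ of degree $e-k$. Let $C\ge1$ bound all $\|p_j\|$ and all $\sum_j\|b_{ij}\|$. Then every form $h$ of degree $\nu>n(k-1)$ can be written as $\sum_jc_jp_j$, with forms $c_j$ of degree $\nu-k$ such that*
$$\sum_j\|c_j\|\le n(nC)^{2n}\|h\|.$$

*Proof.* Give the basis vectors $E_1,\dots,E_r$ of $\mathbb R^r$ the degree $k$. Let $\mathcal K_a^b$ be the part of degree $\nu$ of
$$\bigoplus_{S\subseteq\{1,\dots,n\},\ |S|=b}{\textstyle\bigwedge^a}\mathbb R^r\otimes\mathbb R[X][X_i^{-1}:i\in S],$$
normed by the sum of the absolute values of the coefficients. The Koszul differential $\partial:\mathcal K_a^b\to\mathcal K_{a-1}^b$, given by $E_j\mapsto p_j$, has norm at most $aC$. The Čech differential $\delta:\mathcal K_a^b\to\mathcal K_a^{b+1}$ has norm at most $n$. The two commute.

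For $b\ge1$, the differential $\partial$ has a contracting homotopy of norm at most $C$. On the summand $S$, it is the exterior product with $X_i^{-e}\sum_jb_{ij}E_j$, where $i=\min S$.

For $a\le n$, the differential $\delta$ has a contracting homotopy of norm at most $1$. Indeed, the Čech complex splits according to Laurent monomials. These have degree $\nu-ak>-n$, so each has a non-negative exponent, say that of $X_i$. On the corresponding summand, the homotopy deletes $i$ from $S$, up to sign, and is zero if $i\notin S$.

Put $u_0=h\in\mathcal K_0^0$. The first homotopy gives successively $u_a\in\mathcal K_a^a$, for $1\le a\le n$, with
$$\partial u_a=\delta u_{a-1},\qquad \|u_a\|\le(nC)^a\|h\|.$$
Put $v_{n+1}=0$. For $a=n,\dots,1$, the element $u_a-\partial v_{a+1}$ is killed by $\delta$, by descending induction. The second homotopy gives $v_a\in\mathcal K_a^{a-1}$ with
$$\delta v_a=u_a-\partial v_{a+1},\qquad\|v_a\|\le\|u_a\|+nC\|v_{a+1}\|.$$
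Finally $\delta(h-\partial v_1)=0$, so $h=\partial v_1$. The coordinates of $v_1$ are the required $c_j$. ∎

For $D_0\in\mathbb N$, define
$$D:=\begin{cases}\lfloor(n-2)(k-1)/2\rfloor&\text{if }D_0=0,\\ D_0+(n-1)(k-1)+1&\text{if }D_0\ge1.\end{cases}\tag{5}$$

**Proposition 4.3.** *There is an absolute constant $\chi\in\mathbb N$ with the following property. Let $f\in\mathbb Z[X]$ be a nonsingular form of degree $d=2k$, with coefficients of bit size at most $\tau$, such that $fG_n^{D_0}\in\Sigma$. Put $\varepsilon:=2^{-\tau(d+D_0)^{\chi n}}$. Then $fG_n^D$ has a Gram matrix $Z\succeq\varepsilon I$, and all its positive semidefinite Gram matrices have trace at most $1/\varepsilon$.*

*Proof.* Call a quantity *moderate* if it is at most $2^{\tau(d+D_0)^{O(n)}}$. All forms below have degree $O(n(d+D_0))$, so they have $(d+D_0)^{O(n)}$ coefficients.

For a standard Gaussian vector and $p\in\mathbb R[X]_K$, the top Hermite components give $\mathbb E\,p^2\ge\sum_\alpha\alpha!\,p_\alpha^2$. So every positive semidefinite Gram matrix of a form $F$ of degree $2K$ has trace at most $\mathbb E F\le(2K)!\,\|F\|$. This proves the trace bound. It also lets us write $F:=fG_n^{D_0}=\sum_jp_j^2$ with $(d+D_0)^{O(n)}$ forms $p_j$ of moderate norm.

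The derivatives $\partial_if$ form a system. Their ideal therefore contains every monomial of degree $e:=n(d-2)+1$. By Cramer's rule, each such monomial is a combination of the $\partial_if$ with multipliers of moderate norm. Put $N:=k+D$.

If $D_0=0$, then $\partial_if=2\sum_jp_j\,\partial_ip_j$. So the assumptions of Lemma 4.2 hold with a moderate $C$. As $2N>n(k-1)$, we get $G_n^N=\sum_jc_jp_j$ with multipliers of moderate norm.

If $D_0\ge1$, we use
$$G_n^{D_0+1}\partial_if=G_n\,\partial_iF-2D_0X_iF=\sum_j\bigl(2G_n\,\partial_ip_j-2D_0X_ip_j\bigr)p_j.$$
The form $G_n^{n(k-1)+1}$ has degree $e+1$, so it is a combination of the $\partial_if$ with multipliers of moderate norm. Since $N=D_0+1+n(k-1)+1$, we again get $G_n^N=\sum_jc_jp_j$ with multipliers of moderate norm.

In both cases, Lemma 4.1 gives $fG_n^D\succeq\varepsilon t_N$ when $\chi$ is large enough. The identity matrix is a Gram matrix of $t_N$, which ends the proof. ∎

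### 4.1 Algorithm `Smoothsos`

**Input:** a nonsingular form $f\in\mathbb Z[X]$ and $D_0\in\mathbb N$ such that $fG_n^{D_0}\in\Sigma$.

**Output:** positive rationals $c_i$ and rational forms $s_i$ with $fG_n^D=\sum c_is_i^2$.

1. Define $D$ by (5) and $\varepsilon$ as in Proposition 4.3.
2. Find a rational Gram matrix $Z\succeq\frac\varepsilon2I$ of $fG_n^D$ by the ellipsoid method.
3. Round $Z$ within the affine space of Gram matrices, changing it by at most $\varepsilon/4$ in operator norm.
4. Return the decomposition given by the exact $LDL^T$ factorization of $Z$.

No membership oracle for $\Sigma$ is needed, since $\varepsilon$ is known in advance.

### 4.2 Bit complexity analysis

**Theorem 4.4.** *Let $f\in\mathbb Z[X]$ be a nonsingular form of degree $d=2k$, with coefficients of bit size at most $\tau$, such that $fG_n^{D_0}\in\Sigma$. Then $fG_n^D\in\Sigma_{\mathbb Q}$, with $D$ as in (5). Algorithm `Smoothsos` computes a rational weighted SOS decomposition of $fG_n^D$ of bit size $\tau(d+D_0)^{O(n)}$, in boolean time $\tau^{O(1)}(d+D_0)^{O(n)}$.*

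*Proof.* The Gram matrices have size $r=(d+D_0)^{O(n)}$. Each entry on or above the diagonal occurs in exactly one of the equations defining them. Solve each equation for one entry, and use the other entries as coordinates.

By Proposition 4.3, the convex set in step 2 contains a ball of radius $\varepsilon/r^{O(1)}$ in these coordinates. It is contained in the ball of radius $1/\varepsilon$ about the origin. Symmetric Gaussian elimination provides an exact polynomial-time separation oracle. Under these conditions, the ellipsoid method finds a rational point of the set in time polynomial in $r$, $\log(1/\varepsilon)$ and the bit size of the equations [7].

In step 3, round the coordinates to a dyadic grid of mesh $\varepsilon/r^{O(1)}$. The result is a positive definite Gram matrix with dyadic entries of bit size $\tau(d+D_0)^{O(n)}$. The entries of its $LDL^T$ factorization are quotients of minors, so they obey a bound of the same form. ∎

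## 5. Lower bounds on the denominators

We first show that composing a seed with suitable forms of degree $m$ rules out every denominator of degree below $2m$.

**Proposition 5.1.** *Assume that there is a seed of degree $2\kappa\ge4$ in $n\ge3$ variables. For every $m\ge1$, there is a nonsingular rational form $F\in\Sigma$ of degree $2\kappa m$ in $n$ variables such that $qF\notin\Sigma_{\mathbb Q}$ for all nonzero forms $q$ of degree less than $2m$.*

*Proof.* Let $f=\sum a_ip_i^2\in\mathbb Q[Y]$ be the seed, $U$ the span of $p$, and $\ell$ its functional. A general member of $\mathbb P(U\otimes\mathbb C)$ is nonsingular, so it has no linear factor. Hence the linear factors of members form a family of dimension at most $n-2$. After a rational change of variables, we may thus assume that $Y_n$ divides no nonzero element of $U$.

*Step 1: a map to $\mathbb R[Y]$.* Use the grid of Section 2 with $m$ in place of $k$, so that $M=(n-1)(m-1)$. Put
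$$\varphi_i=\pi_i\ \ (i<n),\qquad\varphi_n=\lambda_0\cdots\lambda_{m-1},\qquad h=\lambda_m\cdots\lambda_M.$$
Then $\varphi$ is a rational system of forms of degree $m$. On $\Gamma$, the sign of $h\varphi_n$ alternates with $|z|$. So the weights $w_z:=\pm\omega_zh(z)/\varphi_n(z)$ are all positive for a suitable common sign. For a form $s$ of degree $2m-2+jm$, with $j\ge-1$, let
$$\psi(s):=\sum_{z\in\Gamma}w_z\,s(z)\,\varphi_n(z)^{-j}.$$
For $j=-1$, this vanishes by (1), since $\deg(hs)=M-1$.

Let $(e_\alpha)$ be a basis of $\mathbb Q[X]$ over $\mathbb Q[\varphi]$ consisting of monomials. It contains all monomials of degree less than $m$. Define a linear map $T:\mathbb R[X]\to\mathbb R[Y]$ by
$$T\bigl(u(\varphi)e_\alpha\bigr)=\psi(e_\alpha)\,Y_n^j\,u(Y)\quad\text{if }\deg e_\alpha=2m-2+jm\text{ with }j\ge0,$$
and by zero for the other $e_\alpha$. Then $T(u(\varphi)s)=u\,T(s)$.

Put $y_0=(0,\dots,0,1)$, so that $\varphi(z)=\varphi_n(z)y_0$ on $\Gamma$. It follows that $T$ sends a form $s$ of degree $2m-2+jm$, $j\ge0$, to a form of degree $j$ with $T(s)(y_0)=\psi(s)$.

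*Step 2: rigidity.* Let $N=\kappa m+m-1$. Only the $e_\alpha$ of degree $m-1+j_\alpha m$, with $0\le j_\alpha\le\kappa$, occur in the expansion of a form of degree $N$. For such indices, put $H_{\alpha\beta}=T(e_\alpha e_\beta)$. This is a form of degree $j_\alpha+j_\beta$.

The functions $e_\alpha/\varphi_n^{j_\alpha}$ are linearly independent on $\Gamma$. Indeed, a relation would put $\sum c_\alpha\varphi_n^{\kappa-j_\alpha}e_\alpha$ in the ideal $(\varphi_1,\dots,\varphi_{n-1})$, contrary to freeness. The entries of $H(y_0)$ are the inner products of these functions for the weights $w_z$. So $H(y_0)$ is positive definite.

For $\varepsilon>0$, let $\varphi^\varepsilon=(\varphi_1/\varepsilon,\dots,\varphi_{n-1}/\varepsilon,\varphi_n)$ and $Y^\varepsilon=(\varepsilon Y_1,\dots,\varepsilon Y_{n-1},Y_n)$. The functional $\ell_\varepsilon(u):=\ell\bigl(T(u)(Y^\varepsilon)\bigr)$ on $\mathbb R[X]_{2N}$ vanishes on the ideal of the system $p(\varphi^\varepsilon)$. For $s=\sum u_\alpha(\varphi^\varepsilon)e_\alpha$ of degree $N$, one has
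$$\ell_\varepsilon(s^2)=\sum_{\alpha,\beta}\ell\bigl(u_\alpha u_\beta H_{\alpha\beta}(Y^\varepsilon)\bigr)\ \xrightarrow[\varepsilon\to0]{}\ \sum_{\alpha,\beta}H_{\alpha\beta}(y_0)\,\ell\bigl(Y_n^{j_\alpha}u_\alpha\cdot Y_n^{j_\beta}u_\beta\bigr).$$
The limit is a positive semidefinite quadratic form in $(u_\alpha)$. Its kernel is given by $Y_n^{j_\alpha}u_\alpha\in U$ for all $\alpha$. This means that $u_\alpha\in U$ when $j_\alpha=0$, and $u_\alpha=0$ otherwise.

These tuples correspond exactly to $I(p(\varphi^\varepsilon))_N$, so they lie in the radical for every $\varepsilon$. On a fixed complement, the form is positive definite for small $\varepsilon$. Hence $p(\varphi^\varepsilon)$ is $N$-rigid for small $\varepsilon$.

By Lemma 2.1(ii) and Kleiman's theorem, there is $g\in GL_n(\mathbb Q)$ such that, with $\Phi=g\varphi$, the system $p(\Phi)$ is $N$-rigid and $F:=f(\Phi)$ is nonsingular.

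*Step 3: no small denominator.* Suppose that $qF=\sum s_j^2$ with rational $s_j$, where $q\neq0$ has degree less than $2m$. This degree is even. Multiplying by a power of $G_n$, we may assume that it equals $2m-2$. By rigidity,
$$s_j=\sum_{|\beta|=m-1}u_{j\beta}(\Phi)X^\beta\quad\text{with }u_{j\beta}\in U.$$
The $X^\beta$ belong to a basis over $\mathbb Q[\Phi]=\mathbb Q[\varphi]$, so the $u_{j\beta}$ are rational. As $U$ is not rational, they lie in a hyperplane of $U$.

Apply a real orthogonal transformation to $(\sqrt{a_i}\,p_i)$ to write $f=u_1^2+\dots+u_n^2$, with $u_1,\dots,u_{n-1}$ spanning this hyperplane. Then $q\,u_n(\Phi)^2$ lies in the ideal $(u_1(\Phi),\dots,u_{n-1}(\Phi))$. As $u(\Phi)$ is a regular sequence, so does $q$. But $\deg q<2m\le\kappa m$, so $q=0$, a contradiction. ∎

To obtain growth in $n$, we add a rigid form in separate variables. Gluing an irrational example to a positive form on the boundary of $\Sigma$ is an idea of Laplagne [12].

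**Proposition 5.2.** *Let $n_0=3$ if $k\ge3$, and $n_0=4$ if $k=2$. Let $n=n_0+r$ with $r\ge3$. There is a nonsingular rational form $f\in\Sigma$ of degree $2k$ in $n$ variables such that $fG_n^D\notin\Sigma_{\mathbb Q}$ for all $D<\lfloor(r-2)(k-1)/2\rfloor$.*

*Proof.* Apply Lemma 2.3 in $r$ variables $Y$, with $\kappa\in\{k-1,k\}$ of the required parity. We get a rational $N$-rigid system with $N=\lfloor r(k-1)/2\rfloor$. Let $I$ be its ideal and $\ell$ its rational functional. The Hilbert series shows that $I_N\ne\mathbb R[Y]_N$, so $c:=\ell(G_r^N)>0$.

The forms in $I_k$ have no common zero. By Bertini's theorem, some sum $h(Y)$ of squares of rational forms in $I_k$, with positive rational weights, is nonsingular. By Theorem 3.5, there is a nonsingular rational form $f_0(X)\in\Sigma\setminus\Sigma_{\mathbb Q}$ of degree $2k$ in $n_0$ variables. Then $f:=f_0(X)+h(Y)$ is nonsingular and lies in $\Sigma$.

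Extend $\ell$ to all polynomials in $Y$ of degree at most $2N$. Set $\bar\ell(u)=\ell(uG_r^{N-j})$ for forms $u$ of degree $2j$, and $\bar\ell(u)=0$ for forms of odd degree. Given $u$ of degree at most $N$, split it by parity of the degree. Homogenize the two parts with powers of $G_r$ to obtain forms $u_0,u_1$ of degrees $N$ and $N-1$. Then
$$\bar\ell(u^2)=\ell(u_0^2)+\sum_i\ell\bigl((Y_iu_1)^2\bigr)\ge0.$$
This rational quadratic form can be diagonalized over $\mathbb Q$. So $\bar\ell$, applied coefficientwise in $X$, sends the square of any element of $\mathbb Q[X,Y]$ of degree at most $N$ into $\Sigma_{\mathbb Q}$.

The condition on $D$ means that $k+D\le N$. If $fG_n^D\in\Sigma_{\mathbb Q}$, we obtain
$$\bar\ell(fG_n^D)=c\,f_0(X)\bigl(1+G_{n_0}(X)\bigr)^D\in\Sigma_{\mathbb Q}.$$
The homogeneous part of lowest degree of an element of $\Sigma_{\mathbb Q}$ lies in $\Sigma_{\mathbb Q}$. Hence $f_0\in\Sigma_{\mathbb Q}$, a contradiction. ∎

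Let $\rho(n,k)$ be the least $D$ such that $fG_n^D\in\Sigma_{\mathbb Q}$ for every nonsingular rational form $f\in\Sigma$ of degree at most $2k$ in $n$ variables.

**Theorem 5.3.** *Let $n\ge3$ and $k\ge2$. Then*
$$\Bigl\lfloor\frac{(n-6)(k-1)}2\Bigr\rfloor\le\rho(n,k)\le\Bigl\lfloor\frac{(n-2)(k-1)}2\Bigr\rfloor,$$
*and $n-6$ can be replaced by $n-5$ when $k\ge3$. Moreover, $\rho(n,k)\ge\lfloor k/3\rfloor$, and $\rho(n,k)\ge\lfloor k/2\rfloor$ when $n\ge4$. These last two bounds remain true if $G_n^D$ is replaced by an arbitrary nonzero form of degree $2D$ depending on $f$.*

*In particular, $\rho(n,k)=\Theta(nk)$ for $(n,k)\ne(3,2)$, and $\rho(n,k)=\frac12n(k-1)\bigl(1+O(1/n)\bigr)$ uniformly in $k$.*

*Proof.* The upper bound is Theorem 4.4 with $D_0=0$, after clearing denominators. The bounds involving $n-6$ and $n-5$ follow from Proposition 5.2 whenever they are positive.

For the last two bounds, apply Proposition 5.1 to the sextic seed with $m=\lfloor k/3\rfloor$, and to the quartic seed with $m=\lfloor k/2\rfloor$, provided that $m\ge1$. To add a variable $T$, replace $F$ by $F+T^{\deg F}$. If $q\cdot(F+T^{\deg F})\in\Sigma_{\mathbb Q}$, then the lowest nonzero coefficient $q_0$ of $q$ in $T$ satisfies $q_0F\in\Sigma_{\mathbb Q}$. So the bounds persist in more variables. ∎

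**Remark.** The bounds coincide in the smallest cases: $\rho(3,3)=\rho(3,4)=\rho(4,2)=\rho(5,2)=1$. For fixed $n$ and large $k$ they differ by a constant factor, and we do not know the exact value of $\rho(n,k)$. The upper bounds of Section 4 use nonsingularity in an essential way and do not cover singular forms.
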